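\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Stability Is Cheap, Optimality Is Not:\\ The Smoothed Sample Complexity of Stable Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known bounds on the number of samples needed to learn a stable matching grow with the inverse square of a preference gap, and in large markets these gaps are tiny. We drop the gap assumption and determine the sample complexity, up to logarithmic factors, under smoothed analysis. The market has $N$ agents and $N$ arms and is arbitrary, with ties allowed among the agents' utilities. These unknown utilities are then perturbed by Gaussian noise of standard deviation $\sigma$. Three distinct rates emerge. An exactly stable matching, even the agent-optimal one, takes $\tilde\Theta(N^2/\sigma^2)$ samples, which is the cost of merely estimating every utility to within $\sigma$. The utilitarian-optimal stable matching takes $\tilde\Theta(N^3/\sigma^2)$ samples. The set of all stable matchings takes $\tilde\Theta(N^4/\sigma^2)$. Uniform sampling and the simulation of deferred acceptance, two standard approaches, need $\Omega(N^4/\sigma^2)$ samples even to find one stable matching.
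\end{abstract}

\section{Introduction}

Two-sided markets match \emph{agents} to \emph{arms}: workers to jobs, students to schools, riders to drivers. The usual goal is a \emph{stable} matching, in which no agent and arm would both rather be together. The Deferred Acceptance (DA) algorithm finds one when preferences are known~\cite{GS}. On many platforms the agents discover their preferences only by trying the arms, and each trial gives a noisy reward~\cite{DK,LMJ}.

Hosseini, Roy and Zhang~\cite{HRZ} asked how many trials are needed to find a stable matching. With $N$ agents and $K$ arms, uniform sampling needs $\tilde O(NK/\Delta^2)$ samples, where $\Delta$ is the smallest difference between two utilities of one agent. They improved this to $\tilde O(|ES|/\Delta^2)$ by running arm-proposing DA and sampling until each of its comparisons is settled. Here $ES$ is the \emph{envy set} of the resulting matching. They left open how to treat ties, and how to learn stable matchings that also meet a fairness or welfare criterion.

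The parameter $\Delta$ says little about a large market. If $K=N$ and the utilities are independent Gaussians of variance $\sigma^2$, then $\Delta$ is of order $\sigma/N^3$, and $NK/\Delta^2$ is of order $N^8/\sigma^2$. Moreover, most near ties have no bearing on the outcome.

\begin{example}
Three arms $b_1,b_2,b_3$ all prefer agent $a_1$ to agent $a_2$. The utilities for $(b_1,b_2,b_3)$ are
\[
a_1:\ (\varepsilon,\,0,\,1),\qquad a_2:\ (2,\,1,\,0).
\]
The only stable matching is $\{(a_1,b_3),(a_2,b_1)\}$, and confirming it takes only comparisons with gap at least $1-\varepsilon$. Yet $\Delta=\varepsilon$. If $b_1$ and $b_2$ propose first, DA spends order $\varepsilon^{-2}$ samples on choosing between two arms that $a_1$ will both reject.
\end{example}

Some near ties do matter, however. Which ones matter depends on the stable matching, which depends in turn on the near ties. The problem is to break this circle without resolving all of them.

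\paragraph{Our contributions.}
We use the smoothed model of Spielman and Teng~\cite{ST}. An adversary chooses the market, each unknown utility receives an independent $\mathcal N(0,\sigma^2)$ perturbation, and the learner must be exactly right about the perturbed market with probability $1-\alpha$. Table~\ref{tab} lists the results. To our knowledge they are the first tight gap-free bounds for these problems.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Goal & Upper bound & Lower bound\\
\midrule
Any stable matching; arm- or agent-optimal & $\tilde O(N^2/(\alpha\sigma)^2)$ (Thm.~\ref{thm:smooth}) & $\Omega(N^2/(\alpha\sigma)^2)$ (Thm.~\ref{thm:lb})\\
Utilitarian-optimal stable matching (fixed $\alpha$) & $\tilde O(N^3/\sigma^2)$ (Thm.~\ref{thm:welfare}) & $\tilde\Omega(N^3/\sigma^2)$ (Thm.~\ref{thm:lbw})\\
All stable matchings & $\tilde O(N^4/(\alpha\sigma)^2)$ (Thm.~\ref{thm:lattice}) & $\Omega(N^4/(\alpha\sigma)^2)$ (Thm.~\ref{thm:lb})\\
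\midrule
Any stable matching, by uniform sampling or DA & & $\Omega(N^4/(\alpha\sigma)^2)$ (Thm.~\ref{thm:lb})\\
\bottomrule
\end{tabular}
\caption{Smoothed sample complexity for $K=N$. The lower bounds hold even if the learner knows the unperturbed market.}
\label{tab}
\end{table}

The first row rests on two facts that balance exactly. At precision $t$, the certificate of an extreme stable matching contains only about $Nt/\sigma$ near ties, however large its envy set is (Lemma~\ref{lem:iso}). These ties can be located by guessing and verifying, at a cost quadratic in their number (Theorem~\ref{thm:fixed}). Resolving one costs $1/t^2$ samples, so every precision costs the same $N^2/\sigma^2$.

The second row quantifies the tension between stability and optimality raised in~\cite{HRZ}. Optimizing for one side is free, whereas optimizing total welfare costs a factor of $N$. The lower bound hides parity computations in the lattice of stable matchings. The upper bound shows that the optimum is insensitive to noise, although the same utilities determine both the objective and the feasible set.

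\subsection{Related Works}

\paragraph{Bandit learning in matching markets.}
Athanasopoulos et al.~\cite{AGD1,AGD2} identify the agent-optimal stable matching. The later paper, like Basu~\cite{Basu}, replaces $\Delta$ by a larger gap at which partial preferences already determine the answer. Uniform sampling down to such a gap is subject to Theorem~\ref{thm:lb}. Pagare et al.~\cite{PBJ} give algorithms that are optimal as $\alpha\to0$ on a fixed market with a unique stable matching. In that limit, the cost of finding out which comparisons matter is of lower order. Hosseini and Zhang~\cite{HZ} learn utilitarian-optimal stable matchings by uniform exploration, with regret that depends on $\Delta$ and on a welfare gap. With noiseless comparisons of equal cost, DA is optimal for finding a stable matching~\cite{Bampis}.

\paragraph{Techniques.}
Algorithm~\ref{alg:gv} adapts to noisy samples the classical proof that decision tree depth is at most the square of certificate complexity~\cite{BI,Tardos}. Our certificates come from the theory of rotations~\cite{GI}, which is also used to verify optimality in~\cite{Bampis}. Lemmas~\ref{lem:iso} and~\ref{lem:slack} are isolation lemmas in the spirit of~\cite{MVV,BV}. Lemma~\ref{lem:records} is a form of an argument of Knuth, Motwani and Pittel~\cite{KMP}. The idea of simulating circuits by stable matchings is due to Mayr and Subramanian~\cite{MS}.

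\section{Preliminary}

\paragraph{Problem setup.}
There are $N\ge2$ agents and $K\ge N$ arms. For a pair $e=(a,b)$, agent $a$ has an unknown utility $\mu_e=\mu_{ab}$ and arm $b$ has a known utility $\nu_e$. The arms' preferences $\succ_b$ are strict. We call $\mu$ \emph{strict} if no agent has a tie. Everyone prefers any partner to being unmatched.

\paragraph{Stable matching.}
We view a matching $m$ as a set of pairs and write $m(v)$ for the partner of $v$. The envy set of agent $a$ is $E_a(m)=\{b: a\succ_b m(b)\}$. The matching is stable if every agent $a$ prefers $m(a)$ to all of $E_a(m)$. For strict $\mu$, all stable matchings match every agent and the same set of arms. The arm-optimal stable matching $\underline m$ is the worst one for every agent, and the agent-optimal one $\overline m$ is the worst for every arm~\cite{GI}.

Given known weights $w$, the \emph{welfare} of $m$ is $W(m)=\sum_{e\in m}(\mu_e+w_e)$. We write $m^w=m^w(\mu)$ for the stable matching of largest welfare. For $w=\nu$ this is the \emph{utilitarian-optimal} stable matching, the cardinal form of the egalitarian one~\cite{HZ,ILG}.

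\paragraph{Rewards and smoothed markets.}
A sample of $e$ is $\mu_e$ plus independent standard Gaussian noise. In a \emph{smoothed market},
\[
\mu=\bar\mu+\sigma Z,\qquad 0<\sigma\le1,
\]
where $\bar\mu$ and $\nu$ are arbitrary and the $Z_e$ are independent standard Gaussians. Almost surely $\mu$ is strict and $m^w$ is unique, and we ignore null events. A learner has \emph{sample complexity} $T$ if, for every $(\bar\mu,\nu)$, it stops within $T$ samples with a correct answer with probability at least $1-\alpha$ over $Z$ and the samples. In upper bounds we prove failure probability $O(\alpha)$, which suffices after rescaling $\alpha$. The notation $\tilde O$ hides factors polylogarithmic in $N,K,1/\alpha,1/\sigma$.

\paragraph{Near ties.}
Throughout,
\[
L=\sqrt{10\log\frac{2NK}{\alpha\sigma}},\qquad h=\frac{\sigma}{L},\qquad G=\{\max_e|Z_e|\le L\}.
\]
Then $P(G^c)\le(\alpha\sigma/NK)^4$ and $\E\max_e|Z_e|\le L$. Two elementary lemmas are proved in the appendix. Let $\varphi$ be the standard Gaussian density and $C_0=e^{11}$.

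\begin{lemma}\label{lem:gauss}
(i) If $|z|\le2L$ and $|z'-z|\le3/L$, then $C_0^{-1}\le\varphi(z')/\varphi(z)\le C_0$.\\
(ii) For every pair $e$, real $y$ and $0<t\le2h$,
\[
P(y-t\le\mu_e\le y,\ |Z_e|\le2L)\le C_0\,(t/h)\,P(\mu_e>y).
\]
\end{lemma}

\begin{lemma}\label{lem:dyadic}
Let $M\ge1$. Suppose a random finite family of gaps $g>0$ satisfies $\E[\one_G\,\#\{g\le t\}]=O(Mt/h)$ for all $t\le h$. Then for $k\ge1/h$,
\[
\E\Big[\one_G\sum_{g\le h}\min\{k,1/g\}\Big]=O\Big(\frac Mh\log(2kh)\Big),\qquad
\E\Big[\one_G\sum_{g\le h}\min\{k,1/g\}^2\Big]=O\Big(\frac{Mk}h\Big).
\]
Moreover, $\sum_{g\le h}1/g=O\big(\frac{M}{\alpha h}\log\frac{2M}\alpha\big)$ with probability $1-O(\alpha)$.
\end{lemma}

\section{A Guess-and-Verify DA Algorithm}\label{sec:gv}

Fix a target $m^\star\in\{\underline m,\overline m\}$. Our algorithm guesses a utility profile, runs DA on the guess, and samples only the comparisons that certify the result.

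\subsection{Certificates}

Let $m$ be stable. For a participant $v$, let $s(v)$ be the favorite of $v$ among those on the other side who strictly prefer $v$ to their own partner. If there are none, $s(v)$ is undefined. The next lemma is standard~\cite{GI}; a proof is in the appendix.

\begin{lemma}\label{lem:rot}
A stable matching $m$ is the worst one for a side $V$ if and only if the partial map $v\mapsto m(s(v))$ on $V$ has no cycle. Rematching each $v$ on such a cycle to $s(v)$ gives a stable matching.
\end{lemma}

\begin{definition}
Let $\mu$ be strict and $m=m^\star(\mu)$. The \emph{certificate} $c(\mu)$ consists of $m$ and, for each agent $a$, a pivot arm $p_a$ and two sets of arms $U_a,D_a$:
\begin{itemize}
\item For $m^\star=\underline m$: $p_a=s(a)$, $U_a=\{m(a)\}$ and $D_a=E_a(m)\setminus\{s(a)\}$. If $E_a(m)=\emptyset$, then $p_a=m(a)$ and both sets are empty.
\item For $m^\star=\overline m$: $p_a=m(a)$, $U_a=\{b:s(b)=a\}$ and $D_a=\{b\ne m(a): s(b)\text{ is undefined or }a\succ_b s(b)\}$.
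\end{itemize}
Its \emph{comparisons} are $\mu_{ab}>\mu_{ap_a}$ for $b\in U_a$ and $\mu_{ab}<\mu_{ap_a}$ for $b\in D_a$. The gap $g_e(\mu)$ is the smallest margin of a comparison involving the pair $e$, and is $\infty$ if there is none.
\end{definition}

The profile $\mu$ satisfies its own comparisons. Also $\sum_a|U_a|\le N$, since by stability $s(b)$ is undefined for unmatched arms.

\begin{lemma}\label{lem:cert}
If a strict profile $x$ satisfies the comparisons of $c(\mu)$, then $c(x)=c(\mu)$. Consequently, if $c(x)\ne c(\mu)$, then some pair $e$ has $g_e(x)+g_e(\mu)\le2|x_e-\mu_e|$.
\end{lemma}

\begin{proof}
For $\underline m$, the comparisons say that $m$ is stable, and they determine $s$ on the agents. For $\overline m$, they determine $s$ on the arms. Stability then follows, because it amounts to $m(b)\succ_b s(b)$ whenever $s(b)$ is defined. In both cases Lemma~\ref{lem:rot} gives $m^\star(x)=m$, and so $c(x)=c(\mu)$.

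All points of the open box with center $\mu$ and half-widths $g_e(\mu)/2$ satisfy the comparisons of $c(\mu)$, and likewise for $x$. If the two boxes met, they would share a strict profile, and its certificate would equal both. So they are disjoint in some coordinate.
\end{proof}

\subsection{Sample Complexity in a Fixed Market}

Each pair has an integer level $k_e$. At level $k$, the estimate $\hat\mu_e$ is the mean of the first $n(k)=\lceil2k^2\log(4NKk^2/\alpha)\rceil$ samples of $e$. By a union bound over pairs and levels, with probability $1-\alpha$ the true profile always lies in
\[
\mathcal B=\{x:|x_e-\hat\mu_e|\le1/k_e\text{ for all }e\}.
\]
This needs only $1$-subgaussian noise. The \emph{unverified} pairs of a strict profile $x$ are
\[
A(x)=\{e:g_e(x)\le4/k_e\}.
\]

\begin{algorithm}[h]\small
$k_e\gets1$ for all $e$; $Q\gets0$\;
\While{true}{
Raise every $k_e$ to at least $\lceil\sqrt{Q/(NK)}\,\rceil$, and sample every pair up to its level\;
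Choose a strict $x\in\mathcal B$ minimizing $\sum_{e\in A(x)}k_e$\;
\lIf{$A(x)=\emptyset$}{\Return $m^\star(x)$}
\lForEach{$e\in A(x)$}{$Q\gets Q+2k_e+1$; $k_e\gets k_e+1$}
}
\caption{Guess-and-verify DA}\label{alg:gv}
\end{algorithm}

Even a wrong guess makes progress on the true certificate.

\begin{lemma}\label{lem:progress}
Let $x,\mu\in\mathcal B$ be strict. If $A(x)=\emptyset$, then $m^\star(x)=m^\star(\mu)$. Otherwise some $e\in A(x)$ has $k_e\le8/g_e(\mu)$.
\end{lemma}

\begin{proof}
We have $|x_e-\mu_e|\le2/k_e$ for all $e$. If $c(x)\ne c(\mu)$, Lemma~\ref{lem:cert} gives a pair with $g_e(x)+g_e(\mu)\le4/k_e$, which proves both claims.

Now let $c(x)=c(\mu)$ and $A(x)\neq\emptyset$. Some comparison, between pairs $e$ and $e'$ with $k_e\le k_{e'}$, has margin at most $4/k_e$ under $x$. Then $e\in A(x)$, and the margin under $\mu$ is at most $4/k_e+2/k_e+2/k_{e'}\le8/k_e$.
\end{proof}

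\begin{theorem}\label{thm:fixed}
Let $\mu$ be strict, and put
\[
S_\varepsilon=\sum_{e:\,g_e(\mu)\le\varepsilon}\frac1{g_e(\mu)},\qquad
H=\inf_{0<\varepsilon\le1}\Big\{\frac{NK}{\varepsilon^2}+S_\varepsilon^2\Big\}.
\]
With probability at least $1-\alpha$, Algorithm~\ref{alg:gv} returns $m^\star(\mu)$ after $O(H\log(H/\alpha))$ samples.
\end{theorem}

\begin{proof}
Assume that $\mu$ always lies in $\mathcal B$. The output is then correct by Lemma~\ref{lem:progress}. The counter $Q$ is the total increase of $\sum_ek_e^2$ caused by Line~6, so
\[
\sum_ek_e^2\le Q+NK\big(\sqrt{Q/(NK)}+1\big)^2\le3Q+2NK.
\]
It suffices to show that $Q=O(NK/\varepsilon^2+S_\varepsilon^2)$ for every $\varepsilon\le1$.

Call an iteration \emph{late} if it starts with $Q\ge64NK/\varepsilon^2$. Any iteration adds at most $3\sum_ek_e^2\le9Q+6NK$ to $Q$. Hence $Q=O(NK/\varepsilon^2)$ up to the start of the first late iteration.

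In a late iteration all $k_e\ge8/\varepsilon$. Unless the algorithm stops, it raises the level of a pair with $k_e\le8/g_e(\mu)$. Such a pair has $g_e(\mu)\le\varepsilon$ and can play this role at most $8/g_e(\mu)$ times. So there are at most $8S_\varepsilon+1$ late iterations. Since $\mu$ is a candidate in Line~4, each of them adds at most
\[
3\sum_{e\in A(x)}k_e\le3\sum_{e\in A(\mu)}k_e\le12S_\varepsilon
\]
to $Q$.
\end{proof}

Taking $\varepsilon$ just below $\Delta$ recovers the bound for uniform sampling. The new bound, however, ignores every near tie outside the certificate.

\subsection{Smoothed Sample Complexity}

A certificate may have order $NK$ comparisons. The next lemma shows that it has as few near ties as if it had $N$.

\begin{lemma}[Isolation]\label{lem:iso}
In every smoothed market, $\E[\one_G\,\#\{e:g_e(\mu)\le t\}]\le6C_0Nt/h$ for $0<t\le h$.
\end{lemma}

\begin{proof}
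Rescale so that $\sigma=1$. By Lemma~\ref{lem:cert}, the event $c(\mu)=c$ is exactly the event that the comparisons of $c$ hold. Condition on it and on the utilities of the pivots. The variables $Z_{ab}$ with $b\in U_a\cup D_a$ are then independent Gaussians truncated at $\mu_{ap_a}-\bar\mu_{ab}$, from below for $b\in U_a$ and from above for $b\in D_a$.

Let $\lambda_{ab}$ be the conditional density of $Z_{ab}$ at its truncation point. By Lemma~\ref{lem:gauss}(i), the comparison has margin at most $t$ and $|Z_{ab}|\le L$ with conditional probability at most $C_0t\lambda_{ab}$. Since $\varphi'(z)=-z\varphi(z)$, the conditional mean of $Z_{ab}$ is $\lambda_{ab}$ for $b\in U_a$ and $-\lambda_{ab}$ for $b\in D_a$. It is $0$ for all other arms except the pivot.

The certificate depends only on differences between utilities of the same agent. These differences are independent of $\sum_bZ_{ab}$, so $\E[\sum_bZ_{ab}\mid c(\mu)]=0$. Therefore
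\[
\E\sum_{b\in U_a\cup D_a}\lambda_{ab}
=\E\Big[\sum_{b\in U_a}Z_{ab}-\sum_{b\in D_a}Z_{ab}\Big]
=\E\Big[2\sum_{b\in U_a}Z_{ab}+Z_{ap_a}\Big].
\]
The possibly large set $D_a$ has dropped out. Summing over $a$ gives at most $3N\,\E\max_e|Z_e|\le3NL$. Each comparison involves two pairs, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:smooth}
The matchings $\underline m$ and $\overline m$ can be learned with sample complexity
\[
\tilde O\Big(\frac{NK}{\sigma^2}+\frac{N^2}{\alpha^2\sigma^2}\Big).
\]
Algorithm~\ref{alg:gv} achieves this without knowing $\bar\mu$ or $\sigma$. If they are known, a variant achieves it in time polynomial in $N,K,1/\alpha,1/\sigma$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:iso} and~\ref{lem:dyadic}, there is an explicit integer $R=\tilde O(N/(\alpha h))$ such that $8S_h+1\le R$ with probability $1-O(\alpha)$. Theorem~\ref{thm:fixed} with $\varepsilon=h$ gives the bound for Algorithm~\ref{alg:gv}.

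The variant starts all levels at $k_0=\lceil8/h\rceil$, omits the raising of levels in Line~3, and uses $\alpha/R$ in place of $\alpha$ in $n(k)$. It runs for at most $R$ iterations. In Line~4 it draws $x$ from the posterior law of $\mu$, which is a product of Gaussians. Each iteration then needs one run of DA.

Given the history, $x$ and $\mu$ have the same law. So each guess lies outside $\mathcal B$ with probability at most $\alpha/R$, and with probability $1-2\alpha$ both $\mu$ and the guess lie in $\mathcal B$ in all iterations. In that case the proof of Theorem~\ref{thm:fixed} shows that the variant stops with the correct answer, provided $8S_h+1\le R$.

The equality of laws also bounds the expected cost of an iteration:
\[
\E\sum_{e\in A(x)}k_e=\E\sum_{e\in A(\mu)}k_e\le4\,\E\sum_{e:\,g_e(\mu)\le h}\min\{k_0+R,\,1/g_e(\mu)\}=\tilde O(N/h).
\]
The last step uses Lemma~\ref{lem:dyadic} on $G$ and the bound on $P(G^c)$ otherwise. Hence $\E Q=\tilde O(RN/h)$, and $Q=\tilde O(N^2/(\alpha h)^2)$ with probability $1-\alpha$ by Markov's inequality. The number of samples is $\tilde O(NKk_0^2+Q)$.
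\end{proof}

\begin{remark}
Line~4 of Algorithm~\ref{alg:gv} can be carried out by solving one linear feasibility problem for each certificate and each set of pairs. We do not claim that this takes polynomial time.
\end{remark}

\section{Learning Optimal Stable Matchings}\label{sec:opt}

From now on $K=N$. A pair is \emph{stable} if it belongs to some stable matching.

\subsection{The Set of All Stable Matchings}

The \emph{lattice procedure} first computes $\underline m$ by arm-proposing DA. At the current matching $m$, it compares $m(a)$ with every other arm, for each agent $a$. This determines $s$ on the arms. It then moves along a cycle as in Lemma~\ref{lem:rot}, and repeats until it reaches $\overline m$. Such a sequence of rotations visits every stable pair~\cite{Gusfield,GI}.

The procedure thus finds each agent's stable partners and the position of every arm relative to them. This determines the set of stable matchings. It also determines the constraints of the stable matching polytope once the variables of all other pairs are set to zero~\cite{Rothblum}. A linear function can therefore be maximized over stable matchings in polynomial time, also with some pairs forced or forbidden.

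A \emph{record} of a sequence of arms, for agent $a$, is a term that she prefers to all earlier terms.

\begin{lemma}\label{lem:records}
For each agent $a$ there is a sequence $\pi_a$ of distinct arms, not depending on her utilities, such that every stable partner of $a$ is a record of $\pi_a$.
\end{lemma}

\begin{proof}
Run arm-proposing DA, one proposal at a time, with $a$ rejecting everyone. Let $\pi_a$ list the proposals to $a$ in order. Let $m$ be stable. Until a pair of $m$ is rejected, each arm proposes only to agents it likes at least as much as its partner in $m$. By stability, no agent receives a proposal better than her partner in $m$ during this time. So the first pair of $m$ to be rejected can only be $(a,m(a))$, and $m(a)$ is then a record. Some pair of $m$ is rejected, since at most $N-1$ arms are held at the end.
\end{proof}

\begin{lemma}\label{lem:latticeties}
For $0<t\le h$, let $Y_t$ be the number of distinct comparisons of margin at most $t$ made by the lattice procedure. Then $\E[\one_GY_t]=O(N^2t/h)$.
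\end{lemma}

\begin{proof}
Each of the at most $N^2$ comparisons in DA involves a new proposal, whose utility is independent of the past. So it has margin at most $t$ with probability at most $t/\sigma$.

Every other comparison is between an arm $b$ and a stable partner $p\neq b$ of an agent $a$. Fix $(a,b)$, condition on $\mu_{ab}$ and on the other agents' utilities, and put $y=\mu_{ab}+t$. For $p\ne b$ in $\pi_a$, let $F_p$ be the event that all terms before $p$ have utility at most $y$. It is independent of $\mu_{ap}$. If $p$ is a stable partner with $|\mu_{ap}-\mu_{ab}|\le t$, then $F_p$ holds by Lemma~\ref{lem:records}. By Lemma~\ref{lem:gauss}(ii), this happens together with $|Z_{ap}|\le L$ with probability at most
\[
2C_0(t/h)\,P(F_p,\ \mu_{ap}>y).
\]
The events on the right are disjoint for different $p$. So each $(a,b)$ contributes $O(t/h)$.
\end{proof}

\begin{theorem}\label{thm:lattice}
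The set of all stable matchings can be learned with sample complexity $\tilde O(N^4/(\alpha\sigma)^2)$, in polynomial time and without knowing $\bar\mu$ or $\sigma$.
\end{theorem}

\begin{proof}
Run the lattice procedure. Settle each comparison by raising the levels of its two pairs until their confidence intervals are disjoint, reusing earlier samples. A comparison of margin $g$ is settled once both levels exceed $4/g$. The total cost is $\tilde O(N^2/h^2+\sum_{g\le h}g^{-2})$. Finally, $\sum g^{-2}\le(\sum1/g)^2$, and Lemma~\ref{lem:dyadic} applies with $M=N^2$.
\end{proof}

\subsection{Probability Bounds for Optimality}

We now show that $m^w$ survives errors of size $\sigma/\tilde O(N)$. We repeatedly use the following immediate fact.

\begin{quote}
(M) Suppose that $\mu_e$ alone is raised. A stable matching that contains $e$ stays stable. A matching that avoids $e$ and is stable afterwards was stable before.
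\end{quote}

The \emph{slack} of a pair $e\notin m^w$ is $W(m^w)$ minus the largest welfare of a stable matching containing $e$. It is $\infty$ if $e$ is not stable.

\begin{lemma}\label{lem:slack}
For all $w$ and $0<t\le h$, we have $\E[\one_G\,\#\{e\notin m^w:\mathrm{slack}(e)\le t\}]\le C_0Nt/h$.
\end{lemma}

\begin{proof}
Fix all utilities but $\mu_e$. Let $T_e$ be the set of values of $\mu_e$ at which $e\notin m^w$ and $e$ has slack at most $t$. If $x\in T_e$, then by (M) we have $e\in m^w$ whenever $\mu_e>x+t$. So if $T_e\neq\emptyset$ and $y=\inf T_e+t$, then $T_e\subseteq[y-t,y]$, and $e\in m^w$ for all $\mu_e>y$. Lemma~\ref{lem:gauss}(ii) gives
\[
P(\mu_e\in T_e,\ |Z_e|\le L)\le C_0(t/h)\,P(e\in m^w).
\]
Summing over $e$ proves the claim, since $|m^w|=N$.
\end{proof}

Call $e=(a,b)$ \emph{$t$-critical} for $m$ if $b\in E_a(m)$ and $0<\mu_{a,m(a)}-\mu_{ab}\le t$. The optimum is selected among exponentially many matchings, so it might seem to favor matchings that are barely stable. The next lemma rules this out.

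\begin{lemma}\label{lem:critical}
For $0<t\le h/4$, the matching $m^w$ has a $t$-critical pair with probability at most $\tilde O(Nt/h)+2\alpha$.
\end{lemma}

\begin{proof}
\emph{Step 1: the scale $h$.}
Let $X(m)$ count the $h$-critical pairs $e$ of $m$ with $|Z_e|\le2L$. Fix a perfect matching $m$ and condition on the utilities of its pairs. The pairs $e=(a,b)$ with $b\in E_a(m)$ are then independent. Let $q_e$ be the probability that $e$ blocks $m$, and $r_e$ the probability that it is counted by $X(m)$. Lemma~\ref{lem:gauss}(ii) gives $r_e\le C_0q_e$, so
\[
\E\big[\one_{\{m\text{ stable}\}}(1+1/C_0)^{X(m)}\big]=\E\prod_e(1-q_e+r_e/C_0)\le1.
\]
Summing over $m$ gives $\E(1+1/C_0)^{X(m^w)}\le N!$. By Jensen's inequality, $\E X(m^w)=O(N\log N)$.

\emph{Step 2: records are sparse.}
Divide the real line into intervals of length $h/4$. Write $I^-$ and $I^+$ for the left and right neighbors of an interval $I$. For $e=(a,b)$, let $\pi$ be $\pi_a$ with $b$ deleted. Let $H_e$ be the event that
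\begin{itemize}
\item $|Z_{e'}|\le L$ for all $e'\ne e$, and
\item for every $I$ meeting $[\bar\mu_e-\sigma L,\bar\mu_e+\sigma L]$, at most $\Lambda$ records of $\pi$ have utility in $I\cup I^+$.
\end{itemize}
This event does not depend on $\mu_e$.

Reveal the utilities along $\pi$ one at a time. By Lemma~\ref{lem:gauss}(ii), each term is at most $C_0$ times as likely to fall in $I\cup I^+$ with $|Z|\le L$ as to fall above $I^+$. Once a term falls above $I^+$, no later record lies in $I\cup I^+$. So more than $\Lambda$ records with $|Z|\le L$ lie there with probability at most $(C_0/(C_0+1))^\Lambda$. There are $O(N^2L^2)$ choices of $(e,I)$. For a suitable $\Lambda=O(L^2)$, the event $G\cap\bigcap_eH_e$ therefore has probability at least $1-2\alpha$.

\emph{Step 3: from scale $h$ to scale $t$.}
Fix all utilities but $\mu_e$ so that $H_e$ holds, and take an interval $I$ as above. Suppose that $e$ is $t$-critical for the optimum $m$ when $\mu_e=x\in I$. Then $m(a)$ is a record of $\pi$ with utility in $(x,x+t]\subseteq I\cup I^+$. Hence such values $x$ form a subset of $I$ of measure at most $\Lambda t$.

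If there is one such $x$, we claim that $e$ is $h$-critical for the optimum $m'$ at every value $x'\in I^-$. The matching $m$ is still stable at $x'$ and has the same welfare. If $m'=m$, the margin of $e$ is at most $x+t-x'\le h$. Otherwise $m'$ has larger welfare than $m$ at $x'$, and hence also at $x$. So $m'$ is unstable at $x$. By (M) it avoids $e$, and the only pair that can block it at $x$ is $e$. Thus $b\in E_a(m')$ and $x'<\mu_{a,m'(a)}<x$, which proves the claim.

On $I^-$ we have $|Z_e|\le2L$, and Lemma~\ref{lem:gauss}(i) compares the densities on $I$ and $I^-$. Summing over $I$,
\[
P(H_e,\ |Z_e|\le L,\ e\text{ is }t\text{-critical for }m^w)\le\frac{4C_0\Lambda t}{h}\,P(e\text{ is counted by }X(m^w)).
\]
Now sum over $e$ and use Steps 1 and 2.
\end{proof}

\begin{lemma}\label{lem:noise}
Fix $\alpha$. There is $\eta_0=\sigma/\tilde O(N)$, not depending on the market, with the following property. If $\hat\mu$ is obtained from $\mu$ by adding independent $\mathcal N(0,\eta^2)$ noise with $\eta\le\eta_0$, then $m^w(\hat\mu)=m^w(\mu)$ with probability $1-O(\alpha)$.
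\end{lemma}

\begin{proof}
The profile $\hat\mu$ is itself smoothed, with standard deviation $\hat\sigma=\sqrt{\sigma^2+\eta^2}\ge\sigma$. The preceding lemmas apply to it with the same $L$. Choose $\delta=h/\tilde O(N)$ so small that Lemma~\ref{lem:critical} with $t=\delta$ gives probability $O(\alpha)$, and that $2N\delta\log_2(2N)\le\alpha h$. Put $\eta_0=\delta/(2L)$.

Let $m=m^w(\mu)$ and $m'=m^w(\hat\mu)$. With probability $1-O(\alpha)$, we have $\|\hat\mu-\mu\|_\infty\le\delta/2$, and neither matching has a $\delta$-critical pair in its own market. Both are then stable in both markets.

Suppose that $|m'\setminus m|=d\ge1$. Since $m'$ is optimal under $\hat\mu$, we have $W(m)-W(m')\le d\delta$ under $\mu$. Let $j$ be the power of two in $[d,2d)$. Then more than $j/2$ pairs have slack at most $j\delta$. By Lemma~\ref{lem:slack} and Markov's inequality, for each $j$ this happens on $G$ with probability $O(N\delta/h)$. There are $O(\log N)$ values of $j$.
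\end{proof}

\subsection{Sample Complexity}

Let $n_1=\lceil NL^2/(\alpha\sigma^2)\rceil$ and $n_2=\max\{2n_1,\lceil\eta_0^{-2}\rceil\}$. Let $\tilde\mu_e$ and $\hat\mu_e$ be the means of the first $n_1$ and $n_2$ samples of $e$. By Lemma~\ref{lem:noise} it suffices to find $m^w(\hat\mu)$. Computing all of $\hat\mu$ would cost $N^2n_2$, which is about $N^4/\sigma^2$. Algorithm~\ref{alg:w} leaves most of these samples undrawn.

\begin{algorithm}[h]\small
Draw $n_1$ samples of every pair, obtaining $\tilde\mu$\;
Run the lattice procedure on $\hat\mu$. For each comparison, sample its two pairs until their confidence intervals for $\hat\mu$ are disjoint or both have $n_2$ samples\;
Score each $\hat\mu$-stable matching by $\sum_{e\in m}(\tilde\mu_e+w_e)$. Let $\mathcal P$ be the union of those whose score is within $h$ of the maximum\;
Draw all $n_2$ samples of each pair in $\mathcal P$\;
\Return the $\hat\mu$-stable matching $m\subseteq\mathcal P$ maximizing $\sum_{e\in m}(\hat\mu_e+w_e)$\;
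\caption{Welfare-optimal stable matching}\label{alg:w}
\end{algorithm}

\begin{theorem}\label{thm:welfare}
For fixed $\alpha$ and any known weights $w$, Algorithm~\ref{alg:w} learns $m^w$ with sample complexity $\tilde O(N^3/\sigma^2)$. It runs in polynomial time and does not use $\bar\mu$.
\end{theorem}

\begin{proof}
Line~1 costs $N^2n_1=\tilde O(N^3/\sigma^2)$. Line~3 takes one linear program per pair.

\emph{Line 2.}
With probability $1-\alpha$, for all $e$ and $n\le n_2$, the mean of the first $n$ samples is within $\sqrt{2\log(2N^2n_2/\alpha)/n}$ of $\hat\mu_e$. These are the confidence intervals used. All comparisons are then correct for $\hat\mu$, and one of margin $g$ needs $\tilde O(\min\{n_2,g^{-2}\})$ samples of each of its pairs. Samples are reused. By Lemmas~\ref{lem:latticeties} and~\ref{lem:dyadic} and Markov's inequality, with probability $1-O(\alpha)$ the cost is
\[
\tilde O\big(N^2/h^2+N^2\sqrt{n_2}/h\big)=\tilde O(N^3/\sigma^2).
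\]

\emph{Line 4.}
The vector $\xi=\tilde\mu-\hat\mu$ is independent of $\hat\mu$. Its entries are independent $\mathcal N(0,v)$ variables with $v=1/n_1-1/n_2$. The score in Line~3 is the welfare in the market $\hat\mu$ with weights $w+\xi$. Applying Lemma~\ref{lem:slack} conditionally on $\xi$ gives $|\mathcal P|=O(N/\alpha)$ with probability $1-O(\alpha)$. So Line~4 costs $\tilde O(Nn_2)=\tilde O(N^3/\sigma^2)$.

\emph{Correctness.}
Let $m_0=m^w(\hat\mu)$ and $m_1=m^{w+\xi}(\hat\mu)$. We must show that $m_0\subseteq\mathcal P$. By optimality of $m_0$, its score falls short of the maximum by an amount $\Gamma$ with
\[
0\le\Gamma\le\sum_{e\in m_1}\xi_e-\sum_{e\in m_0}\xi_e.
\]
The second sum has mean zero.

For the first, let $\hat\sigma^2=\sigma^2+1/n_2$ and $u_e=\xi_e-(v/\hat\sigma^2)(\hat\mu_e-\bar\mu_e)$. This centered Gaussian is uncorrelated with $\tilde\mu_e$, and hence independent of it. Condition on $\tilde\mu$ and on all coordinates of $\hat\mu$ other than $e$. The scores are now fixed. As a function of $\hat\mu_e$, the variable $u_e$ is decreasing, while $\one_{\{e\in m_1\}}$ is nondecreasing by (M). Hence $\E[u_e\one_{\{e\in m_1\}}]\le0$, and
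\[
\E\Gamma\le\frac v{\hat\sigma^2}\,\E\sum_{e\in m_1}(\hat\mu_e-\bar\mu_e)\le\frac{NL}{n_1\sigma}\le\alpha h.
\]
So $\Gamma\le h$ with probability at least $1-\alpha$. The algorithm then returns $m_0$, and Lemma~\ref{lem:noise} completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

In this section $N$ is large, $\alpha$ is at most a small absolute constant, and the learner knows $\bar\mu$, $\nu$ and $\sigma$. We cut the learner off after $T$ samples.

A \emph{bit} is an agent together with two arms for which she has the same base utility. Its value records which arm she prefers, and its \emph{margin} is the absolute difference of the two perturbed utilities. Distinct bits will always use distinct pairs, so they are independent.

\begin{lemma}\label{lem:bits}
A learner that takes at most $T'$ samples from each of $M$ bits, and finds all their values with probability $1-2\alpha$, has $T'=\Omega(M^2/(\alpha\sigma)^2)$.
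\end{lemma}

\begin{proof}
Let $\varepsilon=1/(2\sqrt{T'})$. With probability $\Omega(\min\{1,M\varepsilon/\sigma\})$, some bit has margin at most $\varepsilon$. On this event, swap the two utilities of the first such bit. The swap preserves the measure and changes the correct answer. The two laws of the transcript have KL divergence at most $T'\varepsilon^2/2=1/8$, so their total variation distance is at most $1/4$. The two error probabilities thus sum to at least $3/4$. It follows that $\min\{1,M\varepsilon/\sigma\}=O(\alpha)$.
\end{proof}

\subsection{A Layered Market}

\paragraph{Parity chains.}
A \emph{chain} of length $n$ has bits $(t_i;x_i^0,x_i^1)$ for $1\le i\le n$. Let $\beta_i$ be the superscript of the arm that $t_i$ likes less. For $2\le i\le n$ there are also agents $p_i^0,p_i^1,q_i$ and arms $z_i^0,z_i^1$. Finally there is an output agent $o$. Write $z_1^v=x_1^v$ and $p_{n+1}^0=p_{n+1}^1=o$. For $2\le i\le n$ and $v\in\{0,1\}$, the lists are
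\begin{align*}
p_i^v&:\ z_{i-1}^v\succ x_i^v\succ z_i^1 & x_1^v&:\ t_1\succ p_2^v\\
q_i&:\ x_i^0\succ x_i^1\succ z_i^0 & x_i^v&:\ t_i\succ p_i^v\succ q_i\\
o&:\ z_n^1\succ z_n^0 & z_i^0&:\ q_i\succ p_{i+1}^0\\
&& z_i^1&:\ p_i^0\succ p_i^1\succ p_{i+1}^1.
\end{align*}
The chain has $4n-2$ agents and $4n-2$ arms.

\begin{lemma}\label{lem:chain}
A chain has a unique stable matching. It is perfect, and it matches $o$ to $z_n^{\beta_1\oplus\dots\oplus\beta_n}$.
\end{lemma}

\begin{proof}
We repeatedly remove an agent and an arm who are each other's first remaining choice. Every stable matching contains these pairs. First, each $t_i$ leaves with her favorite. Suppose that after stage $i-1$ the only arm left from the earlier stages is $z_{i-1}^u$, which holds for $i=2$ with $u=\beta_1$. Let $v=\beta_i$ and remove $(p_i^u,z_{i-1}^u)$.
\begin{itemize}
\item If $v=u$, remove $(q_i,x_i^v)$ and $(p_i^{1-u},z_i^1)$. This leaves $z_i^0$.
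\item If $v\ne u$, remove $(p_i^v,x_i^v)$ and $(q_i,z_i^0)$. This leaves $z_i^1$.
\end{itemize}
In both cases $z_i^{u\oplus v}$ is left. The last remaining arm goes to $o$.
\end{proof}

\paragraph{Layers.}
A \emph{layer} consists of $r$ disjoint chains of length $n$, padded with isolated pairs to $N$ agents and $N$ arms. Number each side by $\mathbb Z_N$, stage by stage. The \emph{offset} of a pair is its arm's index minus its agent's. All listed pairs then have offset in $[-\kappa,\kappa]$ for an absolute constant $\kappa$.

Let $\kappa'=2\kappa+3$ and $J\le N/\kappa'-1$. For $1\le\ell\le J$, layer $\ell$ is a copy in which the arms' indices are shifted by $\ell\kappa'$. For $\ell<J$, \emph{barrier} $\ell$ consists of all pairs with offset $\ell\kappa'+\kappa+1$ or $\ell\kappa'+\kappa+2$. It is a cycle through all agents and arms. The layers and barriers share their participants but have no pair in common.

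Put $\rho_1=4\sigma L$, $\rho_2=100N\rho_1$ and $\rho_3=10N\rho_2$. The utilities are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Pair & $\bar\mu_e$ & $\nu_e$\\
\midrule
layer $\ell$ & $4\ell\rho_3+\rho_1\cdot\text{score}$ & $-4\ell\rho_3+\rho_1\cdot\text{score}$\\
barrier $\ell$ & $(4\ell+1)\rho_3$ & $-(4\ell+3)\rho_3$\\
all others & $-\rho_3$ & $-(4J+4)\rho_3$\\
\bottomrule
\end{tabular}
\end{center}
The scores lie in $\{1,2,3\}$, encode the respective lists, and are equal on the two pairs of a bit for its agent. The arms' ties are broken by amounts below $\rho_1$. Each pair $(o,z_n^1)$ gets a bonus $\rho_2$ added to $\bar\mu_e$.

On $G$, the lists within each layer are respected. Agents prefer higher layers, arms prefer lower layers, and barrier $\ell$ lies between layers $\ell$ and $\ell+1$ for both. The remaining pairs come last for everyone.

Let $m_\ell$ be the matching of layer $\ell$ given by Lemma~\ref{lem:chain}. Call a layer \emph{good} if all $r$ of its chains have odd parity.

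\begin{lemma}\label{lem:layers}
On $G$, the stable matchings that use only pairs of layers are exactly $m_1,\dots,m_J$. If $J=1$, then $m_1$ is the only stable matching. If some layer is good, the utilitarian-optimal stable matching is $m_\ell$ for a good layer $\ell$.
\end{lemma}

\begin{proof}
Each $m_\ell$ is stable, because any pair outside layer $\ell$ is worse for its agent or for its arm. Conversely, let $m$ be stable and use only pairs of layers. Fix $\ell<J$, and let $A$ be the set of agents matched in layers up to $\ell$. Every neighbor of $A$ in barrier $\ell$ is also matched in a layer up to $\ell$, since otherwise a barrier pair blocks $m$. So $A$ has at most $|A|$ neighbors on this cycle, which forces $A$ to be empty or to contain all agents. Thus $m$ lies in a single layer, and it is that layer's stable matching. For $J=1$, the removal argument of Lemma~\ref{lem:chain} applies to the whole market.

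The utilitarian welfare of $m_\ell$ is $\rho_2$ times its number of odd chains, up to an error of at most $8N\rho_1<\rho_2/2$. A matching that uses a pair outside the layers has welfare below $-\rho_3$. The last claim follows.
\end{proof}

\subsection{Sample Complexity}

\begin{theorem}\label{thm:lb}
Finding a stable matching requires $\Omega(N^2/(\alpha\sigma)^2)$ samples. Each of the following requires $\Omega(N^4/(\alpha\sigma)^2)$ samples:
\begin{enumerate}
\item[(i)] finding a stable matching by uniform sampling, with any stopping and decision rules;
\item[(ii)] finding the set of all stable matchings;
\item[(iii)] settling all comparisons of arm-proposing DA correctly, when the free arm of lowest index proposes first.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $n=1$ and $r=\lfloor N/2\rfloor$. For $J=1$, on $G$ the unique stable matching reveals $\Theta(N)$ bits. Lemma~\ref{lem:bits} with $T'=T$ gives the first bound. Under uniform sampling we may take $T'=2\lceil T/N^2\rceil$, which gives (i). For $J=\Theta(N)$, the set of stable matchings reveals $m_1,\dots,m_J$ and hence $\Theta(N^2)$ bits. This gives (ii).

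For (iii), let all arms rank $a_1\succ a_2\succ\dots\succ a_N$. Give every agent base utility $\rho_1\lceil j/2\rceil$ for arm $b_j$, and call $\lceil j/2\rceil$ its class. On $G$, an agent who receives proposals of classes $1,1,2,2,\dots$ rejects arms in the same order of classes. By induction, $a_i$ receives $N-i+1$ proposals in this order. She compares the two arms of class $k$ whenever $2k\le N-i+1$. These are $\Theta(N^2)$ bits.
\end{proof}

Part (iii) covers the arm elimination algorithm of~\cite{HRZ} with this order of proposals, whenever its confidence level is set so that all comparisons are correct with probability $1-\alpha$.

\begin{theorem}\label{thm:lbw}
Finding the utilitarian-optimal stable matching requires $\Omega\big(N^3/(\sigma^2\log^4N)\big)$ samples.
\end{theorem}

\begin{proof}
Take the largest $r$ with $J=4\cdot2^r\le N/\kappa'-1$, and let $n=\lfloor N/(4r)\rfloor$. Then $J=\Theta(N)$ and $n=\Theta(N/\log N)$. The layers are good independently, each with probability $4/J$. So some layer is good with probability at least $1-e^{-4}$. By Lemma~\ref{lem:layers}, a successful learner names a good layer with probability at least $0.9$.

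Let $\varepsilon=C\sigma(\log N)/n$ for a large constant $C$. With probability at least $1-1/N$, each of the $Jr$ chains has a bit of margin at most $\varepsilon$. Call the first such bit in each chain \emph{hidden}. Condition on all utilities, except for the order of the two utilities in each hidden bit. The values of the hidden bits, and therefore the parities, remain independent and uniform.

Let $\tau=\lfloor1/(64\varepsilon^2)\rfloor$. Let $F_\ell$ be the event that the learner names layer $\ell$ or takes more than $\tau$ samples from its hidden bits. Then
\[
\sum_\ell P(F_\ell)\le1+T/\tau.
\]
The event $F_\ell$ is determined by the transcript before the $(\tau+1)$-th such sample. Changing the hidden bits of layer $\ell$ moves each mean by at most $\varepsilon$. The KL divergence between the laws of this transcript is thus at most $\tau\varepsilon^2/2$, and the total variation distance is at most $1/16$. Hence $P(F_\ell\mid\ell\text{ is good})\le P(F_\ell)+1/16$. The learner names a good layer with probability at most
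\[
\sum_\ell\frac4J\,P(F_\ell\mid\ell\text{ is good})\le\frac4J\Big(1+\frac T\tau\Big)+\frac14.
\]
For $T\le J\tau/16$ this is below $0.6$. So $T=\Omega(J/\varepsilon^2)$.
\end{proof}

\begin{remark}
The rates for one stable matching and for all stable matchings are also tight when cost is counted in rounds, with a whole matching sampled per round. Indeed, a round gives at most one sample of each bit, so Lemma~\ref{lem:bits} applies with $T'$ equal to the number of rounds.
\end{remark}

\section{Conclusion and Future Work}

Under smoothed analysis, the cost of learning is set by what one wants to know about the stable matchings. One stable matching costs $N^2/\sigma^2$ samples, the welfare-optimal one costs $N^3/\sigma^2$, and all of them cost $N^4/\sigma^2$. Deferred acceptance can pay the highest of these prices for the easiest task, because it settles comparisons that the final matching does not depend on.

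Several questions remain. Our polynomial-time algorithm for the first rate uses the unperturbed market as a prior, and the prior-free one uses exhaustive search. We do not know whether one algorithm can have both advantages. We have not treated unknown preferences on both sides, other perturbation laws, or the Rawlsian objective. Finally, without smoothing, we do not know whether order $N^2/\Delta^2$ samples are necessary when all gaps are at least $\Delta$.

\begin{thebibliography}{99}\small
\bibitem{AGD1} A. Athanasopoulos, A.-M. George, C. Dimitrakakis. Probably correct optimal stable matching for two-sided markets under uncertainty. arXiv:2501.03018, 2025.
\bibitem{AGD2} A. Athanasopoulos, A.-M. George, C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. UAI 2026. arXiv:2607.04824.
\bibitem{Bampis} E. Bampis, K. Dogeas, T. Erlebach, N. Megow, J. Schl\"oter, A. Trehan. Competitive query minimization for stable matching with one-sided uncertainty. APPROX 2024.
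\bibitem{Basu} S. Basu. Competing bandits in matching markets via super stability. arXiv:2506.15926, 2025.
\bibitem{BV} R. Beier, B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 2006.
\bibitem{BI} M. Blum, R. Impagliazzo. Generic oracles and oracle classes. FOCS 1987.
\bibitem{DK} S. Das, E. Kamenica. Two-sided bandits and the dating market. IJCAI 2005.
\bibitem{GS} D. Gale, L. Shapley. College admissions and the stability of marriage. \emph{Amer. Math. Monthly}, 1962.
\bibitem{Gusfield} D. Gusfield. Three fast algorithms for four problems in stable marriage. \emph{SIAM J. Comput.}, 1987.
\bibitem{GI} D. Gusfield, R. Irving. \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.
\bibitem{HRZ} H. Hosseini, S. Roy, D. Zhang. Putting Gale \& Shapley to work: Guaranteeing stability through learning. NeurIPS 2024. arXiv:2410.04376.
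\bibitem{HZ} H. Hosseini, D. Zhang. Bandit learning in matching markets: Utilitarian and Rawlsian perspectives. arXiv:2412.00301, 2024.
\bibitem{ILG} R. Irving, P. Leather, D. Gusfield. An efficient algorithm for the ``optimal'' stable marriage. \emph{J. ACM}, 1987.
\bibitem{KMP} D. Knuth, R. Motwani, B. Pittel. Stable husbands. \emph{Random Structures Algorithms}, 1990.
\bibitem{LMJ} L. Liu, H. Mania, M. Jordan. Competing bandits in matching markets. AISTATS 2020.
\bibitem{MS} E. Mayr, A. Subramanian. The complexity of circuit value and network stability. \emph{J. Comput. System Sci.}, 1992.
\bibitem{MVV} K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 1987.
\bibitem{PBJ} T. Pagare, A. Bandyopadhyay, S. Juneja. Optimal algorithms for bandit learning in matching markets. arXiv:2509.14466, 2025.
\bibitem{Rothblum} U. Rothblum. Characterization of stable matchings as extreme points of a polytope. \emph{Math. Programming}, 1992.
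\bibitem{ST} D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 2004.
\bibitem{Tardos} G. Tardos. Query complexity, or why is it difficult to separate $\mathrm{NP}^A\cap\mathrm{coNP}^A$ from $\mathrm{P}^A$ by random oracles $A$? \emph{Combinatorica}, 1989.
\end{thebibliography}

\appendix
\section{Omitted Proofs of Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
For (i), $|z'^2-z^2|/2\le(3/L)\big(2L+3/(2L)\big)\le11$, since $L\ge1$.

For (ii), standardize so that $\bar\mu_e=0$ and $\sigma=1$; then $h=1/L$. If the set $[y-t,y]\cap[-2L,2L]$ is empty there is nothing to prove. Otherwise let $z$ maximize $\varphi$ on it. The left side is at most $t\varphi(z)$. The interval $[y,y+1/L]$ lies within $3/L$ of $z$, so (i) gives $P(\mu_e>y)\ge\varphi(z)/(C_0L)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dyadic}]
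On $G$, the expected number of gaps at most $1/k$ is $O(M/(kh))$. They contribute $O(M/h)$ to the first sum and $O(Mk/h)$ to the second. The gaps in a dyadic range $(t/2,t]$ with $1/k<t\le h$ contribute $O(M/h)$ and $O(M/(th))$ respectively. Summing over the ranges gives both expectations.

For the last claim take $k=M/(\alpha h)$. With probability $1-O(\alpha)$, the event $G$ holds and no gap is below $1/k$. Now apply Markov's inequality to the first sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rot}]
Suppose there is a cycle, and let $m'$ be the rematched matching. It is worse than $m$ for the members of the cycle and weakly better for the whole other side. If $u$ prefers $v\in V$ to $m'(u)$, then $u$ also prefers $v$ to $m(u)$. Hence $m'(v)\succeq_v s(v)\succeq_v u$, and $m'$ is stable.

Conversely, suppose that the worst stable matching $m'$ for $V$ differs from $m$. Let $V'$ be the members of $V$ whose partners differ, and let $v\in V'$. Since $m'$ is best for the other side, $m'(v)$ prefers $v$ to its partner in $m$. So $u=s(v)$ exists and $u\succeq_v m'(v)$. Stability of $m'$ gives $m'(u)\succeq_u v\succ_u m(u)$. Both matchings cover the same participants, so $m(u)$ exists and lies in $V'$. The map therefore sends $V'$ into itself and has a cycle.
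\end{proof}

\end{document}
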